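# Infection Caps and Global Stability for a Class of Feedback Controllers in Networked SIS Epidemics with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study local feedback control of susceptible-infected-susceptible (SIS) epidemics over a strongly connected network of sub-populations. Wang et al. (2022) proposed a controller that keeps the infection level of agent $i$ below a cap $1/c_i$. Their convergence result for the endemic case assumes exponential infectious periods, no delays, and $c_i\ge2$. We remove these three restrictions and treat a whole class of nonlinear controllers. Each agent may have its own infectious-period distribution, with finite mean or with an atom at infinity, and transmission may involve bounded delays. An agent scales its contacts by a factor $b(x,w)$ that depends on its current infection level $x$ and on the infection pressure $w$ from its neighbors. Apart from regularity and boundary conditions, we require that $(1-x)b$ be strictly decreasing in $x$, that $b$ be non-increasing in $w$, and that $w^2b$ be non-decreasing in $w$. For continuous initial data within the caps, the caps then hold for all time. The disease dies out at or below the epidemic threshold. Above it, every solution with a nonzero initial state converges to a unique, stable endemic equilibrium. The exponent $2$ cannot be increased.

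## 1. Introduction

The networked susceptible-infected-susceptible (SIS) model describes a disease that confers no immunity and spreads among interacting sub-populations, called agents. Its long-term behavior has been understood since Lajmanovich and Yorke (1976); see also Liu et al. (2019). At or below a spectral threshold, the state approaches the disease-free equilibrium (DFE). Above it, every nonzero state approaches a unique endemic equilibrium.

For a health authority the transient matters too, because treatment capacity is limited. Building on the discrete-time design of Wang et al. (2021), Wang et al. (2022) let agent $i$ scale its contacts by $1-c_ix_i$, where $x_i$ is its infected fraction. Their main theorem states that $x_i$ never exceeds $1/c_i$ and that the threshold behavior survives, provided in the endemic case that every $c_i\ge2$. Ye et al. (2022) obtained global convergence for a broad class of controllers acting on the healing rates, and Gracy et al. (2026) studied that class for two competing viruses. In these continuous-time works, the closed loop is a monotone system of ordinary differential equations. In particular, the case $1<c_i<2$ left open by Wang et al. (2022) falls within the classical theory of cooperative sublinear systems (Smith, 1986; Zhao and Jing, 1996). We claim no novelty for that case alone.

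These differential equations assume that infectious periods are exponentially distributed, which is seldom realistic. Other distributions lead to integral equations (Cooke and Yorke, 1973). The resulting memory can change the dynamics: a fixed period of immunity, for example, can cause sustained oscillations (Hethcote et al., 1981). For a single SIS population with a generally distributed finite infectious period, Nakata and Röst (2018) proved global stability of the endemic equilibrium. Convergence theorems for scalar equations with non-increasing kernels go back to Londen (1973). On networks, Cator et al. (2013) derived mean-field steady-state equations, and Ogura and Preciado (2016) gave conditions for extinction. Chen et al. (2016) treated an infection-age model, but their global result for the endemic state takes the recovery rate to be constant.

We know of no published global convergence theorem for a networked SIS model that combines nonlinear feedback with general infectious periods. The usual order on the states is lost in this setting; see Section 4.

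*Contributions:* We give conditions on each local controller that guarantee both the cap and global convergence. The conditions do not involve the infectious-period distributions, the delays, or the controllers of other agents. They admit the controller of Wang et al. (2022), barrier-type controllers, and controllers under which more infection among the neighbors leads to fewer new cases. We assume a strongly connected network, bounded delays, infectious periods with finite mean or an atom at infinity, and continuous initial data within the caps. We then prove the following.

1. The caps hold at all times; see Proposition 2.
2. At or below the threshold, the DFE is globally asymptotically stable; see Proposition 3.
3. Above the threshold, a unique endemic equilibrium is stable and attracts every solution with a nonzero initial state; see Proposition 4. With exponential tails and a non-degeneracy condition, convergence is exponential; see Proposition 5.
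4. The monotonicity condition on the controller cannot be dropped, and the bound on its response to the neighbors has the best possible exponent; see Proposition 6.

The main tool is an oscillation inequality for a single controlled agent (Lemmas 1 and 2).

Section 2 sets up the model and the control problem. Section 3 states the results, Section 4 works out an example, and Section 5 concludes. Propositions 2–5 are proved in Appendices A and B.

*Notation:* We write $\mathbb R_+=[0,\infty)$, $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$. Vector inequalities are componentwise, and $|\cdot|$ is the maximum norm. The spectral abscissa of a matrix $M$ is $s(M)$. For an event $S$, $\mathbb E[X;S]$ means $\mathbb E[X1_S]$.

## 2. Problem Formulation

### 2.1 Open-loop networked SIS model with memory

There are $n$ agents, coupled through a non-negative matrix $A=[a_{ij}]$. The in-neighbors of $i$ form the set $\mathcal N_i=\{j:a_{ij}>0\}$, and $\bar w=\max_i\sum_ja_{ij}$.

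An individual infected in sub-population $i$ remains infected for a random time $L_i\in(0,\infty]$. Set
$$F_i(t)=\mathbb P(L_i>t),\qquad \gamma_i=1/\mathbb E L_i .$$
If $y_i$ is the rate of new infections, or incidence, the infected fraction satisfies
$$x_i(t)=x_i^0(t)+\int_0^tF_i(t-s)\,y_i(s)\,ds,\qquad t\ge0. \tag{1}$$
Here $x_i^0(t)$ is the fraction that was infected at time $0$ and has not recovered by time $t$. The infection pressure on agent $i$ is
$$w_i(t)=\sum_{j=1}^na_{ij}\int_{[0,\tau]}x_j(t-s)\,\nu_{ij}(ds), \tag{2}$$
where $0\le\tau<\infty$ and the probability measures $\nu_{ij}$ describe transmission delays. On $[-\tau,0]$ we prescribe $x_i=x_i^0$.

In open loop, $y_i=\beta_i(1-x_i)w_i$, with infection rate $\beta_i$. Let $B=\operatorname{diag}(\beta_i)$ and $\Gamma=\operatorname{diag}(\gamma_i)$.

**Assumption 1.** For each $i\in[n]$, $\beta_i>0$, and either $\mathbb EL_i<\infty$ or $\mathbb P(L_i=\infty)>0$.

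**Assumption 2.** $A$ is irreducible. For $n=1$ this means $a_{11}>0$.

Assumption 1 requires no density and no second moment. Its second alternative covers agents with $\gamma_i=0$. We speak of the *memoryless case* when $\tau=0$, $F_i(t)=e^{-\gamma_it}$ and $x_i^0(t)=x_i(0)e^{-\gamma_it}$. Equation (1) then becomes $\dot x_i=y_i-\gamma_ix_i$.

### 2.2 SIS model with local control inputs

Agent $i$ has a cap $1/c_i$, with $c_i\ge1$, and a contact factor $b_i:[0,1/c_i]\times[0,\bar w]\to[0,1]$. It adds to its incidence the input
$$u_i=-\beta_i\bigl(1-b_i(x_i,w_i)\bigr)(1-x_i)w_i . \tag{3}$$
The closed-loop incidence is therefore
$$y_i(t)=\Phi_i(x_i(t),w_i(t)),\qquad \Phi_i(x,w)=\beta_i\,b_i(x,w)(1-x)w . \tag{4}$$
We call (1), (2), (4) the *controlled system*.

An *equilibrium* is a vector $\mathbf x^*\in\mathcal D=\prod_i[0,1/c_i]$ with
$$\gamma_ix_i^*=\Phi_i\bigl(x_i^*,(A\mathbf x^*)_i\bigr),\qquad i\in[n]. \tag{5}$$
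It is *endemic* if it is nonzero. An equilibrium is the constant solution generated by the initial functions $x_i^*\bigl(1-\gamma_i\int_0^{t_+}F_i\bigr)$. It is *stable* if, for every $\epsilon>0$, all initial functions uniformly close enough to these (and satisfying Assumption 4 below) give $|\mathbf x(t)-\mathbf x^*|<\epsilon$ for all $t\ge0$.

**Problem 1.** Find conditions on the factors $b_i$, independent of the $F_i$ and $\nu_{ij}$, under which

1. $x_i(t)\le1/c_i$ for all $i\in[n]$ and $t\ge0$; and
2. all solutions with $\mathbf x(0)\ne\mathbf 0$ converge to the same stable equilibrium.

The result that we improve is the following. It is not used in our proofs.

**Proposition 1** (Wang et al., 2022, Theorem 1). *In the memoryless case, let Assumptions 1 and 2 hold, let $b_i=1-c_ix$ with $c_i>1$, and let $\mathbf x(0)\in\mathcal D$. Then $\mathbf x(t)\in\mathcal D$ for all $t\ge0$. If $s(BA-\Gamma)\le0$, then $\mathbf x(t)\to\mathbf 0$. If $s(BA-\Gamma)>0$, all $c_i\ge2$, and $\mathbf x(0)\ne\mathbf 0$, then $\mathbf x(t)$ converges to a positive equilibrium.*

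## 3. Main results

We consider the following class of controllers.

**Assumption 3.** For each $i\in[n]$:

- (a) $\Phi_i$ is Lipschitz, $\Phi_i(1/c_i,w)=0$ for all $w$, and $b_i(x,w)\to1$ as $(x,w)\to(0,0)$.
- (b) For each $w>0$, $(1-x)b_i(x,w)$ is strictly decreasing in $x$.
- (c) For each $x$, $b_i(x,w)$ is non-increasing and $w^2b_i(x,w)$ is non-decreasing in $w>0$.

By (a) and (b), $\Phi_i(x,w)>0$ exactly when $x<1/c_i$ and $w>0$. By (c),
$$\Phi_i(x,w)\le\max\Bigl\{\frac w{w'},\frac{w'}w\Bigr\}\,\Phi_i(x,w'),\qquad w,w'>0. \tag{6}$$
Thus $\Phi_i(x,\cdot)$ is non-expansive in the metric of Thompson (1963). It need not be increasing.

**Remark 1.** The following laws satisfy Assumption 3, and different agents may use different ones.

- The factor $b_i=1-c_ix$ of Wang et al. (2022), for every $c_i\ge1$.
- The largest factor that keeps the incidence at or below $\alpha_i(1/c_i-x)$, where $\alpha_i>0$. It gives $\Phi_i=\min\{\beta_i(1-x)w,\ \alpha_i(1/c_i-x)\}$, a barrier-type law in the spirit of Ames et al. (2020).
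- The factor $b_i=(1-c_ix)/(1+k_iw^p)$, with $k_i\ge0$ and $0<p\le2$. For $p=2$, the dependence on $w$ is the non-monotone incidence of Xiao and Ruan (2007).
- The factor $b_i\equiv1$ with $c_i=1$, which describes an agent that takes no action.

**Remark 2.** Each agent must know its current values of $x_i$ and $w_i$. The delays in (2) are delays in transmission. Errors or additional delays in measurement are not treated.

The initial data must respect the caps.

**Assumption 4.** For each $i\in[n]$, the function $x_i^0:[-\tau,\infty)\to[0,1/c_i]$ is continuous, and it is non-increasing on $\mathbb R_+$. If $\gamma_i>0$, it tends to $0$ as $t\to\infty$.

**Proposition 2.** *Under Assumptions 1–4, the controlled system has a unique continuous solution, and $\mathbf x(t)\in\mathcal D$ for all $t\ge0$. If $x_i(0)<1/c_i$, then $x_i(t)<1/c_i$ for all $t\ge0$.*

This settles the first part of Problem 1. The next two propositions settle the second.

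**Proposition 3.** *Under Assumptions 1–4, if $s(BA-\Gamma)\le0$, then the DFE is the only equilibrium, it is stable, and every solution converges to it.*

**Proposition 4.** *Under Assumptions 1–4, if $s(BA-\Gamma)>0$, then there is exactly one endemic equilibrium $\mathbf x^*$. It satisfies $0<x_i^*<1/c_i$ if $\gamma_i>0$, and $x_i^*=1/c_i$ if $\gamma_i=0$. It is stable, and every solution with $\mathbf x(0)\ne\mathbf 0$ converges to it.*

By (5), the limit depends on the infectious periods only through their means, and it does not depend on the delays.

The reason for convergence is as follows. If the pressure on an agent fluctuates within a factor $\rho$, then in the long run so does its infection level. Averaging over neighbors cannot increase this factor either. A persistent oscillation would therefore need equality at every agent, and the equality case can be excluded.

**Proposition 5.** *In the setting of Proposition 4, let $\mathbf x(0)\ne\mathbf 0$. Suppose that, for some $\alpha>0$ and every $i$, $F_i(t)+x_i^0(t)=O(e^{-\alpha t})$, and that $\Phi_i$ is differentiable at $(x_i^*,(A\mathbf x^*)_i)$ with $\partial_x\Phi_i<0$ there. Then $|\mathbf x(t)-\mathbf x^*|=O(e^{-\epsilon t})$ for some $\epsilon>0$.*

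The condition on $\Phi_i$ always holds for $b_i=1-c_ix$. Propositions 2–5 together give the main theorem.

**Theorem 1.** *Consider the controlled system under Assumptions 1–4. The feedback law (3) ensures that $x_i(t)\le1/c_i$ for all $i\in[n]$ and $t\ge0$. Moreover:*

1. *If $s(BA-\Gamma)\le0$, the DFE is stable and $\mathbf x(t)\to\mathbf 0$.*
2. *If $s(BA-\Gamma)>0$, there is a unique endemic equilibrium $\mathbf x^*$. It is positive and stable, and $\mathbf x(t)\to\mathbf x^*$ whenever $\mathbf x(0)\neq\mathbf 0$. Under the additional hypotheses of Proposition 5, the convergence is exponential.*

Proposition 1 is a special case. We next show that parts (b) and (c) of Assumption 3 are needed.

**Proposition 6.**

1. *Let $b$ depend on $x$ only, be positive on $[0,1/c)$, and satisfy Assumption 3(a). If $b$ violates Assumption 3(b), then some single-agent system with this factor has two endemic equilibria.*
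2. *For every $p>2$, Theorem 1 becomes false if $w^2$ is replaced by $w^p$ in Assumption 3(c).*

*Proof.* 1. Put $\phi(x)=(1-x)b(x)$. Then $\phi(0)=1>\phi(x)$ for $x>0$. By hypothesis there are $0<x'<x''<1/c$ with $\phi(x')\le\phi(x'')$. By continuity, $\phi$ also takes the value $\phi(x'')$ in $(0,x']$. Choose $\gamma=\beta a_{11}\phi(x'')$.

2. Take the memoryless case with $n=2$, $a_{12}=a_{21}=1$, $a_{11}=a_{22}=0$, $\gamma_i=1$ and $b_i=(1-cx)/(1+kw^p)$. This factor satisfies the modified assumption. Fix $q>0$ with $pq/(1+q)>2$. For small $\xi>0$, put
$$k=q\xi^{-p},\qquad \beta_i=\frac{1+q}{(1-\xi)(1-c\xi)}>1 .$$
Then $s(BA-\Gamma)>0$, and $(\xi,\xi)$ is an endemic equilibrium. Its Jacobian has eigenvector $(1,-1)$ with eigenvalue
$$\frac{pq}{1+q}-2-\frac{\xi}{1-\xi}-\frac{c\xi}{1-c\xi}.$$
This is positive for small $\xi$, so the equilibrium is unstable. ∎

## 4. Numerical Example

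The following example can be evaluated in closed form. Let $A$ be irreducible with unit row sums. Take $\tau=0$, $\beta_i=8$, $\gamma_i=1$ and $b_i=1-\frac32x$, so that every cap is $2/3$. Then $s(BA-\Gamma)=7$, and (5) gives $x_i^*=1/2$. All agents start at $0.1$ with the same initial function, so they share one trajectory $x(t)$.

In the memoryless case, $x(t)$ increases monotonically to $1/2$.

Now let $L_i\equiv1$ and $x_i^0(t)=\min\{0.1,\frac12(1-t)_+\}$. This function lies below $\frac12(1-t)_+$, which generates the equilibrium. Nobody recovers before time $0.8$. Until then $\dot x=8x(1-x)(1-\frac32x)$, so
$$g(x(t))=g(0.1)\,e^{8t},\qquad g(x)=\frac{x(1-x)^2}{(1-\frac32x)^3}.$$
The function $g$ is increasing, with $g(0.59)\approx65.2$ and $g(0.6)=96$. Since $g(0.1)e^{6.4}\approx79.4$, we get $0.59<x(0.8)<0.6$.

The solution thus starts from smaller data than the equilibrium and overshoots it. The comparison principle of the memoryless model fails. Nevertheless, by Theorem 1, the solution stays within the cap $2/3$ and converges exponentially to $1/2$.

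## 5. Conclusion

On strongly connected networks, the local controllers of Assumption 3 enforce the infection caps and preserve the threshold behavior of the SIS model. This holds with bounded transmission delays and with infectious periods that have a finite mean or an atom at infinity. The controllers need no knowledge of these distributions.

Our proof does not cover periods that are almost surely finite but have infinite mean, and it gives no explicit convergence rate. These questions, together with latent periods and imperfect measurements, are natural next steps.

## Appendix A. An oscillation inequality

We first record an elementary fact. Let $F$ be a survival function, let $0\le y\le K$, and suppose that $z(t)=\int_{-\infty}^tF(t-s)y(s)\,ds$ is finite. For $t'<t$,
$$z(t)-z(t')=\int_{t'}^tF(t-s)y(s)\,ds-\int_{-\infty}^{t'}\bigl(F(t'-s)-F(t-s)\bigr)y(s)\,ds .$$
Both integrals lie in $[0,K(t-t')]$. Hence
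$$|z(t)-z(t')|\le K(t-t'),\qquad z(t)-z(t')\le\int_{t'}^ty . \tag{A.1}$$

In the next lemma, $y(s)$ represents the incidence $s$ time units ago, and $U(y)$ represents the present infection level. The quantity $P$ in the proof is a burstiness bound of the kind used by Cruz (1991). Comparing two extremal configurations is in the spirit of the doubling of variables of Kruzhkov (1970). No result from those papers is needed.

**Lemma 1.** *Let $L$ be a positive random variable with finite mean $\mu$, and let $F(s)=\mathbb P(L>s)$. Let $\mathcal H$ be a nonempty set of continuous functions $y:\mathbb R_+\to(0,K]$. Assume that $\mathcal H$ is compact under locally uniform convergence, and that $y(h+\cdot)\in\mathcal H$ for all $y\in\mathcal H$ and $h\ge0$. Put $U(y)=\int_0^\infty F(s)y(s)\,ds$. Suppose that, for some $\rho\ge1$ and all $y,z\in\mathcal H$,*
$$U(y)\ge U(z)\quad\Longrightarrow\quad y(0)\le\rho\,z(0). \tag{A.2}$$
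*Then $\max_{\mathcal H}U\le\rho\min_{\mathcal H}U$.*

*Proof.* Write $y[p,q]=\int_p^qy$, so that $U(y)=\mathbb E\,y[0,L]$. Fix $r>\rho$ and $T,\delta>0$, and put $\varepsilon=K\,\mathbb E[L;L>T]$. For $\kappa\in[0,K]$ define
$$P(\kappa)=\max_{y\in\mathcal H,\ 0\le l\le T}\Bigl(\frac{y[0,l]}r-\kappa l\Bigr),\qquad Q(\kappa)=\max_{y\in\mathcal H,\ 0\le l\le T}\bigl(\kappa l-y[0,l]\bigr).$$
By shift invariance, for $y\in\mathcal H$ and $0\le p\le q\le p+T$,
$$\kappa(q-p)-Q(\kappa)\le y[p,q]\le r\kappa(q-p)+rP(\kappa). \tag{A.3}$$
Both $P$ and $Q$ are continuous and non-negative, and $P(K)=Q(0)=0$. So there is $\kappa_0\in[0,K]$ with $P(\kappa_0)=Q(\kappa_0)$. We prove
$$\min U\ge\kappa_0\mu-\varepsilon-K\delta,\qquad \max U\le r\kappa_0\mu+\varepsilon+rK\delta. \tag{A.4}$$
Eliminating $\kappa_0$, and then letting $\delta\to0$, $T\to\infty$ and $r\downarrow\rho$, gives the lemma.

**Step 1: a minimization problem.** On the compact set $\mathcal H\times[0,\infty]\times[\kappa_0,K]$ define
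$$\begin{aligned}\Psi(y,h,\kappa)&=\mathbb E\bigl[y[h,L]-\kappa(L-h)+P(\kappa);\,L>h\bigr]+\kappa(\mu+\delta)\\&=\int_h^\infty Fy+P(\kappa)F(h)+\kappa\Bigl(\int_0^hF+\delta\Bigr).\end{aligned}$$
Since $F$ is non-increasing and right-continuous, $\Psi$ is lower semicontinuous. Let $(y,h,\kappa)$ be a minimizer.

Suppose first that $\kappa=\kappa_0$. By (A.3), the integrand in the expectation is non-negative when $L\le T$. When $L>T$ it is at least $-KL$. Hence, for every $y'\in\mathcal H$,
$$U(y')+K\delta=\Psi(y',0,K)\ge\Psi(y,h,\kappa_0)\ge\kappa_0\mu-\varepsilon .$$
This is the first inequality in (A.4). In Steps 2–4 we assume $\kappa>\kappa_0$ and derive a contradiction.

**Step 2: a function with large present incidence.** For $\kappa'\in(\kappa_0,\kappa)$, let $(v',H')$ attain $P(\kappa')$. Then $P(\kappa')-P(\kappa)\le(\kappa-\kappa')H'$, so
$$0\le\Psi(y,h,\kappa')-\Psi(y,h,\kappa)\le(\kappa-\kappa')\Bigl(H'F(h)-\int_0^hF-\delta\Bigr).$$
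Thus $F(h)>0$. Since $\int_0^hF\ge hF(h)$, we also have $H'\ge h+\delta$.

Let $\kappa'\uparrow\kappa$ along a subsequence for which $(v',H')$ converges. The limit $(v,H)$ attains $P:=P(\kappa)$, and $h<H\le T$. We have $v[0,H]=r\kappa H+rP$. Applying (A.3) to $v[l,H]$ gives
$$v[0,l]\ge r\kappa l\quad(0\le l\le H),\qquad\text{and so}\qquad v(0)\ge r\kappa. \tag{A.5}$$

**Step 3: a function with small present incidence.** Put $z=y(h+\cdot)$ and $Z(l)=z[0,l]-\kappa l$. On the events $\{L>h\}$ and $\{L>H\}$, respectively, define
$$e=Z(L-h)+P,\qquad e'=v[H,L]-\kappa(L-H)+P .$$
Comparing the minimizer with $(v,H,\kappa)$ and with $(y,h+l,\kappa)$ gives
$$\mathbb E[e;L>h]\le\mathbb E[e';L>H], \tag{A.6}$$
$$\mathbb E[e;h<L\le h+l]+F(h+l)Z(l)\le0\qquad(l>0). \tag{A.7}$$
The weights in (A.7) add up to $F(h)>0$. Therefore:

(∗) There is no $l>0$ such that $Z(l)>0$ and $Z(p)+P>0$ for all $p\in(0,l]$.

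If $z(0)>\kappa$, every small $l$ would violate (∗). Hence $z(0)\le\kappa$.

Next let $0\le p\le l\le T$. Using $z\ge0$, $r\ge1$ and (A.3),
$$z[0,l]\le r\,z[0,p]+r\kappa(l-p)+rP=r\kappa l+r\bigl(Z(p)+P\bigr).$$
So $z[0,l]>r\kappa l$ would also violate (∗). Consequently,
$$z[0,l]-r\kappa l\le\min\bigl\{0,\ r(Z(p)+P)\bigr\}\le\min\bigl\{0,\ Z(p)+P\bigr\}. \tag{A.8}$$

**Step 4: comparison.** By (A.5) and (A.8), the difference $z[0,L]-v[0,L]$ is at most $0$ when $L\le h$, and at most $e$ when $h<L\le H$. When $L>H$, (A.3) applied to $z[L-h,L]$ gives
$$z[0,L]\le e+\kappa L+(r-1)(\kappa h+P),$$
whereas
$$v[0,L]=e'+\kappa L+(r-1)(\kappa H+P).$$
The difference is then at most $e-e'$. Taking expectations and using (A.6),
$$U(z)-U(v)\le\mathbb E[e;L>h]-\mathbb E[e';L>H]\le0 .$$
Now (A.2) gives $r\kappa\le v(0)\le\rho z(0)\le\rho\kappa$. This is impossible, because $\kappa>0$ and $r>\rho$.

**Step 5: the upper bound.** Let $(y,h,\kappa)$ maximize the upper semicontinuous function
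$$\Psi^+(y,h,\kappa)=\mathbb E\bigl[y[h,L]-r\kappa(L-h)-rQ(\kappa);\,L>h\bigr]+r\kappa(\mu+\delta)$$
over $\mathcal H\times[0,\infty]\times[0,\kappa_0]$. If $\kappa=\kappa_0$, the integrand is at most $0$ when $L\le T$, and at most $KL$ otherwise. Since $\Psi^+(y',0,0)=U(y')$, the second inequality in (A.4) follows.

Suppose that $\kappa<\kappa_0$. For $\kappa'\in(\kappa,\kappa_0)$ and a pair $(v',H')$ attaining $Q(\kappa')$,
$$0\ge\Psi^+(y,h,\kappa')-\Psi^+(y,h,\kappa)\ge r(\kappa'-\kappa)\Bigl(\int_0^hF+\delta-H'F(h)\Bigr).$$
As in Step 2, $F(h)>0$, and some $(v,H)$ with $h<H\le T$ attains $Q:=Q(\kappa)$. Then $v[0,H]=\kappa H-Q$, and (A.3) gives $v[0,l]\le\kappa l$ for $l\le H$. In particular, $0<v(0)\le\kappa$.

This time put $z=y(h+\cdot)$, $Z(l)=z[0,l]-r\kappa l$, and
$$e=Z(L-h)-rQ,\qquad e'=v[H,L]-r\kappa(L-H)-rQ .$$
By maximality, (A.6) and (A.7) hold with the inequalities reversed. So there is no $l>0$ such that $Z(l)<0$ and $Z(p)-rQ<0$ for all $p\in(0,l]$. This gives $z(0)\ge r\kappa$. For $0\le p\le l\le T$, (A.3) yields
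$$z[0,l]\ge z[0,p]+\kappa(l-p)-Q\ge\kappa l+Z(p)-rQ .$$
The same exclusion therefore gives $z[0,l]\ge\kappa l$ for $l\le T$.

It follows that $z[0,L]-v[0,L]$ is at least $0$ when $L\le h$, and at least $e$ when $h<L\le H$. When $L>H$,
$$z[0,L]\ge e+r\kappa L+(r-1)(Q-\kappa h),\qquad v[0,L]=e'+r\kappa L+(r-1)(Q-\kappa H),$$
so the difference is at least $e-e'$. Hence $U(z)\ge U(v)$. Then (A.2) gives $r\kappa\le z(0)\le\rho v(0)\le\rho\kappa$, again a contradiction. ∎

We now apply Lemma 1 to a single agent and identify the case of equality.

**Lemma 2.** *Let $F$ be as in Lemma 1, and let $\rho\ge1$. Let $\psi$ be a non-increasing Lipschitz function on $\mathbb R$ with values in a compact subset of $(0,\infty)$. Call $(x,\theta)$ admissible if $\theta:(-\infty,0]\to[1,\rho]$ is Lipschitz, $x$ is continuous, and*
$$x(t)=\int_0^\infty F(s)\,\psi(x(t-s))\,\theta(t-s)\,ds,\qquad t\le0 .$$
*Any two admissible pairs satisfy $x(0)\le\rho\,\tilde x(0)$. There is $\sigma>0$, depending only on $F$, $\psi$ and $\rho$, such that equality forces $\theta=\rho$ and $\tilde\theta=1$ on $[-\sigma,0]$.*

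*Proof.* By (A.1), $x$ is Lipschitz. Hence $y(s)=\psi(x(-s))\theta(-s)$ is Lipschitz, bounded, and bounded away from zero. Define $\tilde y$ likewise. The closure $\mathcal H$ of the set of all shifts of $y$ and $\tilde y$ is compact and shift invariant. Since $U(y(h+\cdot))=x(-h)$ and $U$ is continuous, every $z\in\mathcal H$ satisfies
$$\psi(U(z))\le z(0)\le\rho\,\psi(U(z)).$$
As $\psi$ is non-increasing, (A.2) holds. Lemma 1 gives $x(0)\le\rho\tilde x(0)$.

Choose $\sigma>0$ with $F(\sigma)\ge1/2$ and $\rho\sigma\operatorname{Lip}(\psi)\le1/4$. Put $\chi(t)=(1+t/\sigma)_+$ and $\theta'=\theta+\chi\,(\rho-\theta)$. Picard iteration gives an admissible pair $(x',\theta')$ with $x'=x$ on $(-\infty,-\sigma]$. Let
$$I=\int_{-\sigma}^0\psi(x)(\theta'-\theta)\ge0,\qquad D=\max_{[-\sigma,0]}|x'-x| .$$
The two incidences differ by $\psi(x)(\theta'-\theta)+(\psi(x')-\psi(x))\theta'$. Hence $D\le I+D/4$, and
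$$x'(0)-x(0)\ge I/2-D/4\ge I/6 .$$
If $x(0)=\rho\tilde x(0)$, the inequality already proved, applied to $x'$, forces $I=0$. So $\theta=\rho$ on $[-\sigma,0]$.

Similarly, replacing $\tilde\theta$ by $\tilde\theta-\chi\,(\tilde\theta-1)$ strictly lowers $\tilde x(0)$ unless $\tilde\theta=1$ on $[-\sigma,0]$. ∎

## Appendix B. Proofs of Propositions 2–5

Let $K$ be a common upper bound, and $\Lambda$ a common Lipschitz constant, for the functions $\Phi_i$.

### B.1 Proof of Proposition 2

Extend $\Phi_i$ to $\mathbb R^2$ by projecting its argument onto $[0,1/c_i]\times[0,\bar w]$. The extension is Lipschitz, takes values in $[0,K]$, and vanishes for $x\ge1/c_i$. Picard iteration gives a unique continuous solution for all time, and this solution is non-negative.

By (A.1) and the monotonicity of $x_i^0$, we have $x_i(t)-x_i(t')\le\int_{t'}^ty_i$ for $0\le t'\le t$. So $x_i$ cannot increase on an interval where $x_i\ge1/c_i$. Hence $\mathbf x(t)\in\mathcal D$, and the extension plays no role.

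Moreover, $y_i\le\Lambda(1/c_i-x_i)$. Gronwall's inequality, applied backward from $t$, gives
$$1/c_i-x_i(t')\le\bigl(1/c_i-x_i(t)\bigr)e^{\Lambda(t-t')},\qquad t'\le t. \tag{B.1}$$
Taking $t'=0$ proves the last assertion. ∎

### B.2 Histories

A *history* is a continuous function $\mathbf x:(-\infty,0]\to\mathcal D$ with the following properties, where $w_i$ and $y_i$ are given by (2) and (4).

- If $\gamma_i>0$, then $x_i(t)=\int_0^\infty F_i(s)y_i(t-s)\,ds$ for all $t\le0$.
- If $\gamma_i=0$, then $x_i$ is constant and $y_i\equiv0$.

By (A.1), histories are $K$-Lipschitz. By the Arzelà–Ascoli theorem and dominated convergence, they form a compact set under locally uniform convergence. This set is invariant under the shifts $\mathbf x\mapsto\mathbf x(t+\cdot)$, $t\le0$. The constant histories are exactly the equilibria. By Gronwall's inequality, two histories that agree on a half-line coincide.

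If $\gamma_i>0$, every history has $x_i<1/c_i$. Indeed, (B.1) holds for histories as well. So $x_i(t)=1/c_i$ would force $y_i=0$ on $(-\infty,t]$, and hence $x_i(t)=0$.

**Lemma 3.** *If $\mathbf x$ is a solution and $t_k\to\infty$, then a subsequence of $\mathbf x(t_k+\cdot)$ converges, locally uniformly on $(-\infty,0]$, to a history.*

*Proof.* The function $\mathbf x^0$ has a limit at infinity, and $\mathbf x-\mathbf x^0$ is bounded and $K$-Lipschitz. So a convergent subsequence exists. For $\gamma_i>0$, pass to the limit in (1) by dominated convergence.

For $\gamma_i=0$, equation (1) gives $\mathbb P(L_i=\infty)\int_0^\infty y_i\le1$. Thus $y_i$ is integrable, and its continuous limit along the subsequence vanishes. Also, $x_i(t)$ converges as $t\to\infty$, by dominated convergence. ∎

For $j\in\mathcal N_i$, fix a point $\tau_{ij}$ in the support of $\nu_{ij}$.

**Lemma 4.** *For each $\sigma>0$ there is $T_\sigma$ with the following property. Let $I$ be $\mathbb R_+$ or $(-\infty,0]$, and let $E_1,\dots,E_n\subset I$ satisfy*
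$$t\in E_i,\quad j\in\mathcal N_i,\quad t'\in I,\quad 0<t-t'-\tau_{ij}\le\sigma\quad\Longrightarrow\quad t'\in E_j .$$
*If $t$ belongs to some $E_i$, then every $t'\in I$ with $t'\le t-T_\sigma$ belongs to every $E_j$.*

*Proof.* Take a directed walk from $j$ to $i$ with $k\ge1$ edges and total delay $D$. Applying the hypothesis along it gives $t'\in E_j$ whenever $t'\in I$ and $t-t'\in(D,D+k\sigma]$.

Now append $m$ turns of a fixed cycle through $i$, for $m=0,1,\dots$. The left endpoints of the resulting intervals form an arithmetic progression, and their lengths tend to infinity. So the intervals cover a half-line. There are finitely many pairs $(i,j)$, and the lemma follows. ∎

**Lemma 5.** *A solution with $\mathbf x(0)\ne\mathbf 0$ satisfies $\mathbf x(t)>\mathbf 0$ for all large $t$. A history with $x_i(0)=0$ for some $i$ is identically zero.*

*Proof.* Let $I=\mathbb R_+$ in the first case and $I=(-\infty,0]$ in the second. In both cases $\mathbf x$ is uniformly continuous. Choose $\sigma>0$ such that, for every $i$, $F_i(\sigma)>0$ and $x_i$ varies by less than $1/c_i$ on intervals of length $\sigma$.

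Let $E_i=\{t\in I:x_i(t)=0\}$. If $t\in E_i$ and $s\in I\cap[t-\sigma,t)$, then $y_i(s)=0$ and $x_i(s)<1/c_i$. Hence $w_i(s)=0$. By continuity, $x_j(s-\tau_{ij})=0$ for all $j\in\mathcal N_i$. So Lemma 4 applies.

For a solution, $x_i(t)=0$ with $t\ge T_\sigma$ would give $\mathbf x(0)=\mathbf 0$. A history with $x_i(0)=0$ vanishes on a half-line, so it coincides with the zero history. ∎

The next lemma carries the oscillation inequality over to the network.

**Lemma 6.** *There is at most one history whose components are bounded away from zero. If it exists, it is constant.*

*Proof.* Fix $\eta>0$ such that the set $\mathcal K$ of histories with all components at least $\eta$ is nonempty. This set is compact and shift invariant. Put
$$m_i=\min_{\mathcal K}x_i(0),\qquad M_i=\max_{\mathcal K}x_i(0),\qquad \rho=\max_i\frac{M_i}{m_i}.$$
It suffices to show that $\rho=1$. Suppose that $\rho>1$, and call $i$ *critical* if $M_i=\rho m_i$.

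Every $\mathbf x\in\mathcal K$ satisfies $\mathbf m\le\mathbf x(t)\le\mathbf M$. Hence $w_i(t)\in J_i:=[(A\mathbf m)_i,(A\mathbf M)_i]$. The endpoints of $J_i$ are positive, and their ratio is at most $\rho$. If $\gamma_i=0$, then $y_i\equiv0$ forces $x_i\equiv1/c_i$, so $i$ is not critical.

Let $i$ be critical. Then $\gamma_i>0$ and $M_i<1/c_i$. For $x\in[m_i,M_i]$ define
$$\psi^-(x)=\min_{w\in J_i}\Phi_i(x,w),\qquad \psi^+(x)=\frac1\rho\max_{w\in J_i}\Phi_i(x,w),$$
and extend both functions continuously by constants. They are positive, Lipschitz and non-increasing. For $\mathbf x\in\mathcal K$, the functions $\theta^\pm=y_i/\psi^\pm(x_i)$ are Lipschitz, and by (6) they take values in $[1,\rho]$. So $(x_i,\theta^\pm)$ is admissible for $\psi^\pm$ in the sense of Lemma 2. Let $\sigma$ be the smallest of the finitely many constants that Lemma 2 provides for these functions.

Suppose that $\mathbf x\in\mathcal K$ and $x_i(t)\in\{m_i,M_i\}$. Compare $\mathbf x(t+\cdot)$ with a member of $\mathcal K$ whose $i$-th component attains the opposite extreme at time $0$. By the equality case of Lemma 2:

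- if $x_i(t)=M_i$, then $\theta^-=\rho$ on $[t-\sigma,t]$;
- if $x_i(t)=m_i$, then $\theta^+=1$ on $[t-\sigma,t]$.

In either case, for each $s\in[t-\sigma,t]$ there is $w'\in J_i$ such that $\Phi_i(x_i(s),w_i(s))$ and $\Phi_i(x_i(s),w')$ differ by the factor $\rho$. By (6), the endpoints of $J_i$ have ratio exactly $\rho$, and $w_i(s)$ is one of them. Consequently every $j\in\mathcal N_i$ is critical, and
$$x_j(s-\tau_{ij})\in\{m_j,M_j\}\qquad\text{for all } s\in[t-\sigma,t].$$

Since $M_i$ is attained, every in-neighbor of a critical agent is critical. By irreducibility, all agents are critical.

Now let $\mathbf x\in\mathcal K$ have $x_i(0)\in\{m_i,M_i\}$. Apply Lemma 4 with $E_j=\{t\le0:x_j(t)\in\{m_j,M_j\}\}$. It shows that the continuous function $\mathbf x$ takes finitely many values on a half-line, so it is constant there. That constant is an equilibrium, and hence $\mathbf x$ is constant on all of $(-\infty,0]$.

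Thus $M_i$ and $m_i$ are both $i$-th components of equilibria in $\mathcal K$. For some $w,w'\in J_i$, Assumption 3(b) and (6) give
$$\gamma_iM_i=\Phi_i(M_i,w)<\Phi_i(m_i,w)\le\rho\,\Phi_i(m_i,w')=\rho\gamma_im_i .$$
This contradicts $M_i=\rho m_i$. ∎

### B.3 Proofs of Propositions 3 and 4

By the Perron–Frobenius theorem, there is $\mathbf v>\mathbf 0$ with $(BA-\Gamma)\mathbf v=s(BA-\Gamma)\mathbf v$.

**Convergence when $s(BA-\Gamma)\le0$.** Here $0<\beta_i(A\mathbf v)_i\le\gamma_iv_i$, so all $\gamma_i$ are positive. Let $\zeta$ be the maximum of $x_i(0)/v_i$ over all histories and all $i$, and take a history and an index attaining it. If $\zeta>0$, then $b_i\le1$ gives
$$\zeta v_i\le\zeta\beta_i(A\mathbf v)_i\int_0^\infty F_i(s)\bigl(1-x_i(-s)\bigr)ds<\frac{\zeta\beta_i(A\mathbf v)_i}{\gamma_i}\le\zeta v_i ,$$
a contradiction. So zero is the only history. It is therefore the only equilibrium, and by Lemma 3 every solution converges to it.

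**Persistence when $s(BA-\Gamma)>0$.** Here $\beta_i(A\mathbf v)_i>\gamma_iv_i$. Choose $q\in(0,1)$ and $T$ such that
$$q\,\beta_i(A\mathbf v)_i\int_0^TF_i>v_i\qquad\text{for all } i. \tag{B.2}$$
By Assumption 3(a), there is a positive $\delta<\min\{\bar w,\min_i1/c_i\}$ such that $\Phi_i(x,w)\ge q\beta_iw$ for $x,w\le\delta$. On $[0,\delta]\times[\delta,\bar w]$, each $\Phi_i$ has a positive minimum. Hence, for all sufficiently small $\zeta>0$,
$$x\le\delta,\quad w\ge\zeta(A\mathbf v)_i\quad\Longrightarrow\quad\Phi_i(x,w)\ge q\beta_i\zeta(A\mathbf v)_i . \tag{B.3}$$

Let $\mathbf x(0)\ne\mathbf 0$, and put $\zeta(t)=\min_ix_i(t)/v_i$. By Lemma 5, $\zeta$ is positive on some half-line $[t_0,\infty)$. Suppose that its infimum there is zero. Then there are times $t_k\to\infty$ and a fixed index $i$ with
$$x_i(t_k)/v_i=\zeta(t_k)=\min_{[t_0,t_k]}\zeta\ \longrightarrow\ 0 .$$
For large $k$ we have $w_i\ge\zeta(t_k)(A\mathbf v)_i$ on $[t_k-T,t_k]$. If also $x_i\le\delta$ throughout that interval, then (1), (B.2) and (B.3) would give $x_i(t_k)>\zeta(t_k)v_i$. So $x_i$ exceeds $\delta$ somewhere on it.

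Lemma 3 now produces a history with $x_i(0)=0$ and $\max_{[-T,0]}x_i\ge\delta$. This contradicts Lemma 5. Therefore $\liminf_{t\to\infty}\zeta(t)>0$.

**Convergence when $s(BA-\Gamma)>0$.** Every history obtained from this solution through Lemma 3 is bounded away from zero. By Lemma 6, all of them equal one constant $\mathbf x^*>\mathbf 0$, which does not depend on the solution. Thus $\mathbf x^*$ is an equilibrium and $\mathbf x(t)\to\mathbf x^*$.

Any endemic equilibrium is positive by Lemma 5, so it equals $\mathbf x^*$ by Lemma 6. The assertions about $x_i^*$ follow from (5).

**Stability.** Let $\mathbf x^*$ be the attracting equilibrium in either case, and suppose that it is not stable. Then there are $\epsilon>0$ and solutions $\mathbf x^k$, whose initial functions converge uniformly to those of $\mathbf x^*$, such that $|\mathbf x^k(t_k)-\mathbf x^*|=\epsilon$ at some first time $t_k$. In the endemic case we may take $\epsilon<\min_ix_i^*$. Gronwall's inequality gives $t_k\to\infty$.

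As in Lemma 3, a subsequence of $\mathbf x^k(t_k+\cdot)$ converges to a history. For $\gamma_i>0$, the argument is unchanged, since the initial term tends to zero. The case $\gamma_i=0$ occurs only above the threshold. There $x_i^k$ lies between its initial function and $1/c_i$, so it converges uniformly to $1/c_i$.

The limiting history stays within $\epsilon$ of $\mathbf x^*$ and is at distance $\epsilon$ at time $0$. At or below the threshold this is impossible, because zero is the only history. Above the threshold it contradicts Lemma 6. ∎

### B.4 Proof of Proposition 5

We use the Paley–Wiener theorem (Gripenberg et al., 1990, Chapter 2, Theorem 4.1). It states the following. Let $G\in L^1(\mathbb R_+;\mathbb C^{n\times n})$ have a Laplace transform with $\det(I-\hat G(\lambda))\ne0$ for $\operatorname{Re}\lambda\ge0$. Then there is $R\in L^1$ such that the solution of $\xi=f+G*\xi$ is $\xi=f+R*f$.

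The tail hypothesis implies that all $\gamma_i>0$. Put $k_i=-\partial_x\Phi_i>0$ and $d_i=\partial_w\Phi_i$, both evaluated at the equilibrium. By (5) and (6), $|d_i|(A\mathbf x^*)_i\le\gamma_ix_i^*$. On $\mathbb R_+$, the function $\xi=\mathbf x-\mathbf x^*$ satisfies
$$\xi=g+G*\xi+\operatorname{diag}(F_i)*\eta,\qquad G_{ij}=d_ia_{ij}\,F_i*\nu_{ij}-k_iF_i1_{\{i=j\}} .$$
Here $g(t)=O(e^{-\alpha t})$ collects the terms due to the initial data. The remainder $\eta$ is bounded. Since $\xi(t)\to0$, it satisfies $|\eta(t)|=o(\max_{[t-\tau,t]}|\xi|)$ as $t\to\infty$.

Suppose that $I-\hat G(\lambda)$ has a nonzero null vector $\mathbf z$, where $\operatorname{Re}\lambda\ge0$. By conjugation we may assume $\operatorname{Im}\lambda\ge0$. Choose $i$ maximizing $|z_i|/x_i^*$, and put $\omega=\gamma_i\hat F_i(\lambda)$ and $k=k_i/\gamma_i$. The $i$-th row gives
$$|1+k\omega|\le|\omega|\le1 .$$
This forces $\operatorname{Re}\omega<0$. It also gives $|\operatorname{Im}(1/\omega)|\le|1/\omega+k|\le1$, that is, $|\operatorname{Im}\omega|\le|\omega|^2$.

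The function $\gamma_ie^{-s\operatorname{Re}\lambda}F_i(s)$ is non-increasing, with integral at most one. It is therefore a mixture of the zero function and of uniform densities on intervals $[0,l]$. So $\omega$ is an average of $0$ and of numbers $p-\mathrm iq$ with
$$p=\frac{\sin\vartheta}\vartheta,\qquad q=\frac{1-\cos\vartheta}\vartheta,\qquad\vartheta\ge0,$$
where the values at $\vartheta=0$ are defined by continuity.

Let $q_0$ be the maximum of $q$ over $\vartheta$. For $\vartheta>0$ we have $q<\vartheta/2$ and $q\le2/\vartheta$, so $q_0<1$. Taking $\vartheta=\pi$ shows $q_0\ge2/\pi$. All the numbers above lie in the closed convex set
$$\bigl\{p-\mathrm iq:\ \min\{p,0\}^2+q^2\le q_0q\bigr\}.$$
For $p\ge0$ this is immediate. For $p<0$ we have $\vartheta>\pi$, so $p^2+q^2=2q/\vartheta\le q_0q$. Hence $\omega$ lies in this set, and
$$0<|\omega|^2\le q_0|\operatorname{Im}\omega|\le q_0|\omega|^2,$$
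a contradiction.

The transform $\hat G$ is continuous on $\operatorname{Re}\lambda\ge-\alpha/2$ and vanishes at infinity there. So $\det(I-\hat G)$ has no zeros on $\operatorname{Re}\lambda\ge-\epsilon$ for some $\epsilon\in(0,\alpha/2)$. Apply the Paley–Wiener theorem to $e^{\epsilon t}G(t)$, and let $S(t)=\max_{0\le s\le t}e^{\epsilon s}|\xi(s)|$. With constants independent of $t$,
$$S(t)\le C+C\max_{0\le s\le t}e^{\epsilon s}|\eta(s)|\le C'+\tfrac12S(t).$$
Thus $S$ is bounded. ∎
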